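\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rloo}{\widehat R_{\mathrm{loo}}}
\newcommand{\Ris}{\widehat R_{\mathrm{is}}}
\newcommand{\Rsw}{\widehat R_{\mathrm{swap}}}

\title{Noisy gradient descent can be cross-validated:\\ sharp limits without convexity}
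\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that leave-one-out cross-validation (LOO) is consistent for noisy gradient descent on nonconvex, nonsmooth, high-dimensional problems, over training times that grow polynomially with the sample size. The target is the test error given the training set, averaged over the injected noise. For a neural network of any width with bounded backpropagated gradients, trained for time $\tau$ on $n$ sub-Gaussian inputs in dimension $d$, the error of LOO is $O(\sqrt{(1+\tau)/n}+\tau\sqrt d/n)$. When $d\asymp n$, earlier risk estimates for nonconvex training cover a fixed or very slowly growing number of steps. Our general bound is $O(n^{-1/2}+\sqrt{\cV(1+\cE)})$, where $\cE$ is the accumulated signal-to-noise ratio of the gradients of one sample and $\cV$ is its counterpart for a single direction. This rate is sharp for LOO when $\cE\gtrsim\log n$, and no estimator is consistent in general once $\cV\cE$ exceeds a constant times $\log n$. For the test error of one particular run we find the exact threshold: when $\cV\cE\to0$, it is uniformly estimable if and only if $\sqrt{2\log n}-\sqrt{\cE}\to\infty$, and then no retraining is needed. For smooth networks on Gaussian data with $d\asymp n$, one spare sample extends the horizon of cross-validation from $o(\sqrt n)$ to $o(n)$.
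\end{abstract}

\tableofcontents

\section{Introduction}

When the dimension $d$ is comparable to the sample size $n$, the training error does not approximate the test error, and the standard remedy is cross-validation. In this regime leave-one-out cross-validation (LOO) is known to be consistent for convex penalized regression \cite{rad} and for gradient descent on least squares \cite{patil}. Whether it is consistent for gradient-based training of \emph{nonconvex} models, and for how long, has remained open. A recent stability theory of cross-validation, for example, treats generalized linear models and leaves neural networks to experiment \cite{stabtheory}. The answer is not automatic, because there are learning algorithms whose test error cannot be estimated from the training set by any method \cite{gastpar1,gastpar2}.

The difficulty is to show that deleting one sample has a small effect. One may compare the two training trajectories, but without convexity they can separate exponentially fast, and the comparison is lost after $O(\log n)$ steps. If the algorithm injects Gaussian noise, as Langevin and differentially private training do \cite{welling,abadi}, one may instead compare the laws of the two trajectories \cite{mou}. When $d\asymp n$, however, the relative entropy between these laws is of the order of the training time, so it is large as soon as much training has taken place.

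We resolve the question for algorithms that inject Gaussian noise. The two laws may be almost mutually singular, but a test that separates them has to \emph{know the deleted sample}. The analysis of cross-validation only involves tests that do not know it. We prove that every such test is stable, with a bound that improves with the effective dimension of the per-sample gradients (Theorem~\ref{thm:stab}). The proof uses no regularity of the dynamics, so the trajectories may be chaotic.

\subsection*{Contributions}

Our results are stated in terms of two budgets, defined in Section~\ref{sec:background}. The \emph{energy} $\cE$ is the squared norm of the gradient of one sample, in units of the noise, summed over training. The \emph{directional energy} $\cV$ is the analogous sum for one-dimensional projections of the gradient of a fresh sample. For networks with $d$-dimensional sub-Gaussian inputs one can take $\cV=\cE/d$.

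\begin{itemize}
\item LOO estimates the noise-averaged test error to accuracy $O(n^{-1/2}+\sqrt{\cV(1+\cE)})$. Up to logarithms this holds uniformly along the training path (Theorem~\ref{thm:loo}). For networks, consistency thus requires only $\cE=o(\sqrt d)$, whereas a comparison of laws requires $\cE=o(1)$ (Corollary~\ref{cor:nn}).

\item This rate is sharp for LOO when $\cE\gtrsim\log n$. No other estimator can extend the range of $\cV\cE$ by more than a factor of order $\log n$ (Theorem~\ref{thm:lower}).

\item The test error of one particular run can be estimated from that run alone when $\cE$ is below $2\log n$, and in general by no method above it (Theorem~\ref{thm:realized}). Averaging over the noise is therefore necessary for long training. The whole law of the test error given the data remains estimable (Corollary~\ref{cor:law}).

\item For smooth gradients and data that satisfy a Poincar\'e inequality, a version of LOO with one spare sample is consistent for much longer (Theorem~\ref{thm:swap}). For networks with $d\asymp n$, its error at time $\tau$ is $O(\sqrt{(1+\tau)/n})$.
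\end{itemize}

\subsection*{Related work}

The principle that stability implies the accuracy of LOO goes back to \cite{rogers,devroye} and was developed in \cite{bousquet,elisseeff,kale}. We use this reduction in its usual form, together with the moment bounds of \cite{bkz,yuan}. Our contribution is the stability estimate to which it is applied. Soloff, Barber and Willett \cite{soloff} show that averaging over random subsamples makes any bounded predictor stable. Here the algorithm may use every sample at every step.

For $d\asymp n$, Patil, Wu and Tibshirani \cite{patil} prove that LOO is consistent along the gradient descent path for least squares, when the step sizes have a bounded sum. Bellec and Tan \cite{bellec}, Han and Xu \cite{hanxu}, and Han and Imaizumi \cite{hanim} construct risk estimates that avoid retraining. The last two papers allow nonconvex losses, and \cite{hanim} allows networks of finite width. These results need no injected noise, so ours do not contain them. They do need regular update maps and essentially independent features, and they hold for a fixed or very slowly growing number of steps. The long-time validity of the underlying mean-field theory is listed as an open problem in \cite{han}. Our proofs do not use a mean-field limit.

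Generalization bounds for noisy gradient descent \cite{mou,pensia} control the gap between training and test error by a multiple of $\sqrt{\cE}$, and so become vacuous when $\cE$ is large. Gastpar, Nachum, Shafer and Weinberger \cite{gastpar1,gastpar2} ask which algorithms have an estimable test error. They show that suitable stability suffices, and give algebraic examples in which estimation is impossible. We locate the boundary for noisy gradient methods.

Several ideas in our proofs come from elsewhere. The stability estimate combines the filtering formula for relative entropy in a Gaussian channel \cite{duncan} with the control of a conditional mean by information, as in \cite{russo,cheneldan}. Its conclusion resembles entropic security in cryptography \cite{russell,dodis}. Our single-run estimator is a path-space version of importance-sampling cross-validation \cite{gelfand}, and its threshold agrees with the sample size rule of \cite{chatterjee}. The lower bounds use the inner-product test for membership \cite{dwork} and polynomial secret sharing \cite{shamir}, the latter in the spirit of the examples in \cite{gastpar1}.

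\section{Background and notation}\label{sec:background}

Let $n\ge2$, and let $S=(z_1,\dots,z_n)$ consist of independent samples from a distribution $\pi$ on a standard Borel space $\cZ$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\Phi$ for the standard normal distribution function, and
\[
\|X\|_{\psi_2}=\inf\{\sigma>0:\E e^{X^2/\sigma^2}\le2\}
\]
for the sub-Gaussian norm. The symbols $\E_j$ and $\Var_j$ denote mean and variance over $z_j$ alone. Unless stated otherwise, $C$ and $c$ are positive universal constants.

A \emph{noisy gradient method} with $K$ steps is a family of measurable maps $g_{t,i}$ with values in $\R^p$. Its run on an index set $I\subset[n]$ produces the \emph{transcript} $U=(U_1,\dots,U_K)$ defined by
\begin{equation}\label{eq:method}
U_t=\sum_{i\in I}g_{t,i}(U_{<t},z_i)+\xi_t,\qquad \xi_t\sim N(0,I_p)\ \text{independent of each other and of }S .
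\end{equation}
The parameters after step $t$ may be any measurable function of $U_{\le t}$, and $g_{t,i}$ stands for the gradient of sample $i$ divided by the noise level. This form allows momentum, adaptive step sizes, clipping and projections. It allows minibatches by taking $g_{t,i}=0$ outside the batch. The initialization and the batch schedule are regarded as fixed.

Let $P_I$ be the law of the transcript given $S$, and write $P_I\varphi=\int\varphi\,dP_I$. The subscripts $-i$ and $-ij$ stand for $[n]\setminus\{i\}$ and $[n]\setminus\{i,j\}$.

We say that the method has \emph{budgets} $\cE,\cV>0$ under $\pi$ if the following hold for each $i$.
\begin{itemize}
\item[(A1)] For every $u\in(\R^p)^K$ and $z\in\cZ$, we have $\sum_{t}|g_{t,i}(u_{<t},z)|^2\le\cE$.
\item[(A2)] There are numbers $\sigma_{t,i}\ge0$ with $\sum_t\sigma_{t,i}^2\le\cV$ such that, for every fixed $u$ and every unit vector $v\in\R^p$,
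\[
\big\|\ip{g_{t,i}(u_{<t},z)}{v}\big\|_{\psi_2}\le\sigma_{t,i}\qquad\text{when } z\sim\pi .
\]
\end{itemize}
Condition (A2) concerns a fresh sample at fixed parameters, so checking it requires no analysis of the dynamics. Throughout the paper,
\[
\gamma=\sqrt{\cV(\cE+5)/8}.
\]

\subsection*{Realized risk, averaged risk and cross-validation}

A \emph{test loss} is a measurable function $\ell(u,z)\in[0,1]$, such as the classification error of the final iterate on $z$. For the run on the full sample, the \emph{realized risk} and the \emph{averaged risk} are
\[
R(U)=\int\ell(U,z)\,\pi(dz),\qquad \bar R=P_{[n]}R=\E[R(U)\mid S].
\]
Both are random, and neither need concentrate around a constant. Let $U^{(i)}\sim P_{-i}$ be runs with independent noises. The LOO estimate is
\[
\Rloo=\frac1n\sum_{i=1}^n\ell(U^{(i)},z_i).
\]

For the lower bounds, an \emph{instance} with budgets $(\cE,\cV)$ consists of a method, a test loss, and a family of distributions under each of which (A1) and (A2) hold. An \emph{estimator} is a measurable function of $S$, $U$ and an independent seed. It may depend on the instance, and so may retrain as often as it likes, but it does not know $\pi$.

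\begin{rmk}[Without noise, LOO can fail after $O(\log n)$ steps]\label{rmk:noiseless}
Let $z_i\sim N(0,1)$. Gradient descent with unit step size on $-w^2/2-\frac wn\sum_{i\in I}z_i$, started at zero, gives $w_K=b\sum_{i\in I}z_i$ with $b=(2^K-1)/n$. Take $K=\lceil2\log_2n\rceil$, so that $b\to\infty$, and use the test loss $\sin^2w_K=(1-\cos2w_K)/2$. For distinct leave-one-out runs, the Gaussian characteristic function gives $\E[\cos2w^{(i)}_K\cos2w^{(j)}_K]\le e^{-4b^2}$. Hence $\Rloo\to1/2$ in $L^2$. The risk, on the other hand, converges in law to the squared sine of a uniform angle.
\end{rmk}

\section{A detection approach to risk estimation}

This section states the results. Section~\ref{sec:sketch} explains the main estimate, and Sections~\ref{sec:proofs} and~\ref{sec:lower} contain the proofs.

\subsection{Sources of error in cross-validation}

Put $f_I(z)=P_I\ell(\cdot,z)$, so that $\int f_I\,d\pi=P_IR$. Then $\Rloo-\bar R=e_1+e_2+e_3$, with the following terms.
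\begin{itemize}
\item \textbf{Noise of the retrained models:} $e_1=\frac1n\sum_i\big(\ell(U^{(i)},z_i)-f_{-i}(z_i)\big)$.
\item \textbf{Reuse of the samples:} $e_2=\frac1n\sum_iD_i$, where $D_i=f_{-i}(z_i)-P_{-i}R$.
\item \textbf{Change of training set:} $e_3=\frac1n\sum_i\big(P_{-i}R-P_{[n]}R\big)$.
\end{itemize}
The term $e_1$ is an average of conditionally independent variables. The term $e_3$ involves the effect of $z_i$ on the mean of $R$. The correlations in $e_2$ involve the effect of $z_j$ on the mean of $\ell(\cdot,z_i)$ for $i\ne j$. In the last two cases, the observable does not depend on the deleted sample.

\subsection{Stability of fixed observables}

\begin{thm}[Stability]\label{thm:stab}
Assume (A1) and (A2). Fix $I\subset[n]$, an index $i\in I$, arbitrary values of $z_j$ for $j\ne i$, and a measurable $\varphi:(\R^p)^K\to[0,1]$. Regard $\Delta=P_I\varphi-P_{I\setminus\{i\}}\varphi$ as a function of $z_i\sim\pi$. Then for all $r>0$,
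\[
\pi(|\Delta|>r)\le4\exp\Big(\frac{\cE}{2}-\frac{4r^2}{\cV}\Big).
\]
In particular $\|\Delta\|_2\le\gamma$, and $\|\Delta\|_q\le C\sqrt{\cV(\cE+q)}$ for $q\ge2$.
\end{thm}

For comparison, Pinsker's inequality applied at a fixed $z_i$ gives $|\Delta|\le\sqrt{\cE}/2$.

\subsection{Consistency of cross-validation}

\begin{thm}[LOO bounds]\label{thm:loo}
Assume (A1) and (A2). For every test loss,
\begin{equation}\label{eq:loo}
\|\Rloo-\bar R\|_2\le\frac1{\sqrt n}+2\gamma .
\end{equation}
For test losses $\ell^1,\dots,\ell^J$ and $q=2+\log J$, the corresponding estimates and risks satisfy
\begin{equation}\label{eq:unif}
\E\max_{j\le J}\big|\Rloo^{\,j}-\bar R^{\,j}\big|\le C\Big(\sqrt{\frac qn}+q\log n\,\sqrt{\cV(\cE+q)}\Big).
\end{equation}
\end{thm}

Let $\ell^j$ be the loss of the $j$th iterate. Then the stopping time selected by LOO has an averaged risk that exceeds the best one on the path by at most twice the right side of \eqref{eq:unif}, in expectation.

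Fluctuations from run to run can be estimated as well. Let $W_1$ denote the Wasserstein-1 distance.

\begin{cor}[Law of the risk]\label{cor:law}
Assume (A1) and (A2), and let $\mu$ be the law of $R(U)$ given $S$. Hold out $z_1,\dots,z_k$, and make $m$ independent runs on the remaining samples. Let $\widehat\mu$ be the empirical distribution of their $m$ average losses on the held-out samples. Then
\[
\E\,W_1(\widehat\mu,\mu)\le k\gamma+\frac1{2\sqrt k}+\frac1{2\sqrt m}.
\]
\end{cor}

\begin{thm}[Sharpness]\label{thm:lower}
Let $0<\cV\le1$.
\begin{itemize}
\item[(a)] If $\cE\ge64\log n$, there are a method, a test loss and a distribution with budgets $(\cE,\cV)$ for which
\[
\|\Rloo-\bar R\|_2\ge c\min\big\{1,\ n^{-1/2}+\sqrt{\cV\cE}\big\}.
\]
\item[(b)] There is a universal constant $C_0$ such that, if $\cV\cE\ge C_0\log n$, then on some instance with budgets $(\cE,\cV)$ every estimator satisfies $\sup_\pi\E|\widehat R-\bar R|\ge2/5$.
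\end{itemize}
\end{thm}

\subsection{The exact threshold for the realized risk}

Along the run on the full sample, write $g_{t,i}=g_{t,i}(U_{<t},z_i)$ and define
\begin{equation}\label{eq:is}
L_i=\exp\Big(-\sum_t\ip{g_{t,i}}{\xi_t}-\frac12\sum_t|g_{t,i}|^2\Big),\qquad
\Ris=\frac1n\sum_{i=1}^nL_i\,\ell(U,z_i).
\end{equation}
This is a weighted training error, and the weights can be accumulated during training.

\begin{thm}[Realized risk]\label{thm:realized}
Let $\lambda=\sqrt{2\log n}-\sqrt{\cE}$.
\begin{itemize}
\item[(a)] Assume (A1) and (A2), with $\lambda>0$ and $\cV\cE\le1$. Then
\[
\E|\Ris-R(U)|\le C\big(e^{-\lambda^2/4}+(\cV\cE)^{1/4}\big).
\]
\item[(b)] For all $\cE,\cV>0$ there is an instance with budgets $(\cE,\cV)$ on which every estimator satisfies
\[
\sup_\pi\E|\widehat R-R(U)|\ge\tfrac14\Phi(-\lambda).
\]
\end{itemize}
\end{thm}

Thus, along a sequence with $\cV\cE\to0$, the realized risk is consistently estimable over all instances if and only if $\lambda\to\infty$. For $\cE\ge2\log n$, no method can replace $\bar R$ by $R(U)$ in Theorem~\ref{thm:loo}, however small $\cV$ is.

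\subsection{Longer horizons for smooth data}

Suppose now that $\cZ=\R^D$ and that one spare sample $z_0\sim\pi$ is available. Let $S^{(i)}$ be $S$ with $z_i$ replaced by $z_0$. Let $\widetilde U^{(i)}$ be the run on all of $S^{(i)}$, with independent noises for different $i$, and set
\[
\Rsw=\frac1n\sum_{i=1}^n\ell(\widetilde U^{(i)},z_i).
\]
The next theorem does not assume (A1) or (A2).

\begin{thm}[Smooth data]\label{thm:swap}
Suppose that $\pi$ has a density and that $\Var_\pi F\le\int|\nabla F|^2d\pi$ for all bounded locally Lipschitz $F$. Suppose that each $g_{t,i}$ is $C^1$ in $z$, and that there is a continuous function $\cT$ such that, for all $u$, $S$ and $v_1,\dots,v_n\in\R^D$,
\begin{equation}\label{eq:smooth}
\sum_t\Big|\sum_{i=1}^nD_zg_{t,i}(u_{<t},z_i)\,v_i\Big|^2\le\cT(S)\sum_{i=1}^n|v_i|^2 .
\end{equation}
Then for every test loss,
\[
\|\Rsw-\bar R\|_2\le\frac{1+2\sqrt{\E\cT(S)}}{\sqrt n}.
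\]
\end{thm}

\subsection{Neural networks of arbitrary width}

Consider a network with first layer $W\in\R^{k\times d}$ and further parameters $\theta$ of any dimension. Its training loss on an input $x\in\R^d$ with label $y$ has the form $\mathcal L(Wx,\theta,y)$. We call $\nabla_{(h,\theta)}\mathcal L(h,\theta,y)$ the \emph{backpropagated gradient}. The Langevin algorithm for $w=(W,\theta)$ is
\begin{equation}\label{eq:langevin}
w_t=\Pi\Big(w_{t-1}-\frac\eta n\sum_{i\in I}\nabla_w\mathcal L(W_{t-1}x_i,\theta_{t-1},y_i)-\eta\nabla\rho(w_{t-1})-\sqrt{\frac{2\eta}{\beta n}}\,\xi_t\Big).
\end{equation}
Here $\rho$ is any regularizer, $\Pi$ is any measurable map (for example the identity or a projection), and $\beta=1$ is the temperature of the Bayesian posterior. We measure training time by $\tau=\beta\eta K$.

\begin{cor}[Networks]\label{cor:nn}
Suppose that the backpropagated gradient has norm at most $\Lambda$.
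\begin{itemize}
\item[(a)] Suppose that, for some $\kappa\ge2$, we have $|x|\le\kappa\sqrt d$ and $\|\ip xv\|_{\psi_2}\le\kappa$ for all unit vectors $v$. The labels are arbitrary. Then \eqref{eq:langevin} has budgets $\cV=\kappa^2\Lambda^2\tau/(2n)$ and $\cE=d\cV$, and
\[
\|\Rloo-\bar R\|_2\le C_{\kappa,\Lambda}\Big(\sqrt{\frac{1+\tau}n}+\frac{\tau\sqrt d}{n}\Big).
\]
\item[(b)] Suppose instead that $z=(x,\varepsilon)$ is standard Gaussian in $\R^{d+1}$ and that $y$ is a $C^1$, $\Lambda$-Lipschitz function of $z$. Suppose that the backpropagated gradient is $C^1$ and $\Lambda$-Lipschitz in $(h,y)$, and that $\|W\|_{\mathrm{op}}\le\Lambda$ at initialization and on the range of $\Pi$. Then
\[
\|\Rsw-\bar R\|_2\le C_\Lambda\sqrt{\frac{1+\tau(1+d/n)}{n}} .
\]
\end{itemize}
\end{cor}

When $d\asymp n$, part (a) gives consistency for $\tau=o(\sqrt n)$ and part (b) gives it for $\tau=o(n)$. Given $\Lambda$, the constants do not depend on the width, the depth or the step size. The noise may be polynomially small, since $\beta$ enters only through $\tau$.

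\begin{rmk}[Scope of part (a)]
The proof uses only that the backpropagated gradient is a bounded measurable function. It therefore covers ReLU activations, and the bound $\Lambda$ can be enforced by clipping. The coordinates of $x$ need not be independent. Standard Gaussian inputs are covered by conditioning on $|x|\le2\sqrt d$. This event fails with probability at most $e^{-d/2}$, which adds $C\sqrt n\,e^{-d/4}$ to the bound.
\end{rmk}

\section{An unknown sample is hard to detect}\label{sec:sketch}

Consider an observer who sees the transcript, knows every sample except $z_i$, and must decide whether $z_i$ took part in training. For this observer, the extra drift is the \emph{posterior mean} of the gradient of $z_i$, which can be far shorter than the gradient itself.

Two facts bound this mean. By (A1), the observer learns at most $\cE/2$ nats about $z_i$ on average. By (A2), a posterior at relative entropy $H$ from $\pi$ has a mean gradient of norm $O(\sigma_{t,i}\sqrt{1+H})$, whatever the dimension. The squared drift therefore adds up to $O(\cV(1+\cE))$. The argument still works if the observer has some prior knowledge of $z_i$, and this is what turns a bound on the mean of $\Delta$ into a bound on its tails.

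\begin{prop}[Detection bound]\label{prop:detect}
In the setting of Theorem~\ref{thm:stab}, let $\nu$ be a probability measure with bounded density with respect to $\pi$. Let $Q_\nu=\int P_I\,\nu(dz_i)$. Then
\[
\KL\big(Q_\nu\,\|\,P_{I\setminus\{i\}}\big)\le\frac{\cV}2\Big(\log2+\frac{\cE}2+\KL(\nu\|\pi)\Big).
\]
\end{prop}

\section{Proofs of main results}\label{sec:proofs}

\subsection*{Proposition \ref{prop:detect}}

\begin{proof}
We embed the steps in continuous time. Let $B$ be a standard Brownian motion in $\R^p$ on $[0,K]$ under a measure $\mathsf P$, and define $U$ recursively by
\[
U_t=\sum_{j\in I\setminus\{i\}}g_{t,j}(U_{<t},z_j)+B_t-B_{t-1}.
\]
Under $\mathsf P$, the transcript $U$ has law $P_{I\setminus\{i\}}$. For $s\in(t-1,t]$ put
\[
G_s(z)=g_{t,i}(U_{<t},z),\qquad
M_s(z)=\exp\Big(\int_0^s\ip{G_r(z)}{dB_r}-\frac12\int_0^s|G_r(z)|^2dr\Big).
\]
The process $G(z)$ is predictable and bounded uniformly in $z$. By Girsanov's theorem, $B_s-\int_0^sG_r(z)\,dr$ is a Brownian motion under $\mathsf P_z=M_K(z)\mathsf P$. Hence under $\mathsf P_z$ the transcript has law $P_I$ with $z_i=z$. Moreover, by (A1),
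\begin{equation}\label{eq:energy}
\E_{\mathsf P}[M_s(z)\log M_s(z)]=\frac12\E_{\mathsf P_z}\int_0^s|G_r(z)|^2dr\le\frac{\cE}2 .
\end{equation}

Define the mixture density, the posterior and the posterior mean by
\[
\bar M_s=\int M_s(z)\,\nu(dz),\qquad \nu_s(dz)=\frac{M_s(z)}{\bar M_s}\,\nu(dz),\qquad \bar G_s=\int G_s\,d\nu_s .
\]
Under $\mathsf Q=\bar M_K\mathsf P$ the transcript has law $Q_\nu$. The stochastic Fubini theorem gives $d\bar M_s=\bar M_s\ip{\bar G_s}{dB_s}$, and $\bar G$ is bounded. Data processing and Girsanov's theorem then give
\begin{equation}\label{eq:filter}
\KL(Q_\nu\|P_{I\setminus\{i\}})\le\KL(\mathsf Q\|\mathsf P)=\frac12\int_0^K\E_{\mathsf Q}|\bar G_s|^2ds .
\end{equation}

Fix a path of $B$ and a time $s\in(t-1,t]$. If $\sigma_{t,i}=0$, then $G_s=0$ $\pi$-almost everywhere, so $\bar G_s=0$. Otherwise choose a unit vector $v$ with $\ip{\bar G_s}v=|\bar G_s|$. Jensen's inequality, the entropy inequality $\int F\,d\nu_s\le\KL(\nu_s\|\pi)+\log\int e^Fd\pi$, and (A2) give
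\begin{equation}\label{eq:dv}
|\bar G_s|^2\le\int\ip{G_s(z)}v^2\,\nu_s(dz)\le\sigma_{t,i}^2\big(\KL(\nu_s\|\pi)+\log2\big).
\end{equation}
The vector $v$ may depend on the path, because (A2) holds for every $u$ and $v$.

It remains to bound the entropy of the posterior. We have
\[
\E_{\mathsf Q}\KL(\nu_s\|\pi)
=\KL(\nu\|\pi)+\int\E_{\mathsf P}[M_s(z)\log M_s(z)]\,\nu(dz)-\E_{\mathsf P}[\bar M_s\log\bar M_s].
\]
The last expectation is nonnegative by Jensen's inequality. By \eqref{eq:energy}, the right side is therefore at most $\KL(\nu\|\pi)+\cE/2$. Substitute this bound and \eqref{eq:dv} into \eqref{eq:filter}, and use $\sum_t\sigma_{t,i}^2\le\cV$.
\end{proof}

\subsection*{Theorem \ref{thm:stab}}

\begin{proof}
Suppose that $A=\{\Delta>r\}$ has positive probability, and let $\nu=\pi(\cdot\mid A)$. Then $\KL(\nu\|\pi)=-\log\pi(A)$ and $Q_\nu\varphi-P_{I\setminus\{i\}}\varphi=\int\Delta\,d\nu\ge r$. By Pinsker's inequality and Proposition~\ref{prop:detect},
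\[
r^2\le\frac{\cV}4\Big(\log2+\frac{\cE}2-\log\pi(A)\Big).
\]
Thus $\pi(A)\le2\exp(\cE/2-4r^2/\cV)$. The same argument applies to $\{\Delta<-r\}$, which proves the tail bound.

The tail bound says that $4\Delta^2/\cV$ is stochastically dominated by $\cE/2+\log4$ plus a standard exponential variable. Both moment bounds follow, since $1+\log4<5/2$.
\end{proof}

\subsection*{Theorem \ref{thm:loo}}

\begin{proof}
Given $S$, the summands of $e_1$ are independent and centered, with variance at most $1/4$. Hence $\|e_1\|_2\le1/(2\sqrt n)$. Theorem~\ref{thm:stab} with $\varphi=R$ and the triangle inequality give $\|e_3\|_2\le\gamma$.

For $e_2$, note that $D_i=(1-\E_i)f_{-i}(z_i)$. So $\E_iD_i=0$, $|D_i|\le1$ and $\E D_i^2\le1/4$. For $j\ne i$ let $\Delta_{ij}=f_{-i}(z_i)-f_{-ij}(z_i)$. Since $f_{-ij}(z_i)$ does not depend on $z_j$,
\begin{equation}\label{eq:dij}
D_i-\E_jD_i=(1-\E_j)(1-\E_i)\Delta_{ij}.
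\end{equation}
Condition on all samples except $z_j$, and apply Theorem~\ref{thm:stab} to the index $j$, the set $[n]\setminus\{i\}$ and $\varphi=\ell(\cdot,z_i)$. This gives $\|\Delta_{ij}\|_2\le\gamma$. The two operators in \eqref{eq:dij} are orthogonal projections, so $\|D_i-\E_jD_i\|_2\le\gamma$. Lemma~\ref{lem:sums}(a) now gives $\|e_2\|_2^2\le1/(4n)+\gamma^2$. Adding the three bounds proves \eqref{eq:loo}.

For $q\ge2$ put $\gamma_q=\sqrt{\cV(\cE+q)}$. The martingale inequality \eqref{eq:rio} gives $\|e_1\|_q\le\sqrt{q/n}$. Theorem~\ref{thm:stab} gives $\|e_3\|_q\le C\gamma_q$ and, through \eqref{eq:dij}, $\|D_i-\E_jD_i\|_q\le C\gamma_q$. Bounding $e_2$ by Lemma~\ref{lem:sums}(b), we obtain
\[
\|\Rloo-\bar R\|_q\le C\big(\sqrt{q/n}+q\gamma_q\log n\big).
\]
Finally, $\E\max_{j\le J}|X_j|\le J^{1/q}\max_j\|X_j\|_q$ for any random variables $X_j$, and $J^{1/q}\le e$ for $q=2+\log J$. This proves \eqref{eq:unif}.
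\end{proof}

\subsection*{Corollary \ref{cor:law}}

\begin{proof}
Let $\mu'$ be the law of $R$ under $P_{[n]\setminus[k]}$, and let $\mu'_m$ be the empirical distribution of the realized risks of the $m$ runs. On $[0,1]$, the distance $W_1$ is the $L^1$ distance between distribution functions.

Delete the $k$ samples one at a time, apply Theorem~\ref{thm:stab} to $\varphi=\one\{R\le r\}$, and integrate over $r\in[0,1]$. This gives $\E W_1(\mu,\mu')\le k\gamma$. Given $S$, each value of the distribution function of $\mu'_m$ has variance at most $1/(4m)$, so $\E W_1(\mu',\mu'_m)\le1/(2\sqrt m)$. The held-out samples are independent of the runs, so each held-out average is within $1/(2\sqrt k)$ of the corresponding risk in $L^2$. Hence $\E W_1(\mu'_m,\widehat\mu)\le1/(2\sqrt k)$.
\end{proof}

\subsection*{Theorem \ref{thm:realized}(a)}

\begin{proof}
Let $\Pp_I$ be the joint law of $S\sim\pi^{\otimes n}$ and $U\sim P_I$. Write $\E$, $\E^{-i}$ and $\E^{-ij}$ for expectation under $\Pp_{[n]}$, $\Pp_{-i}$ and $\Pp_{-ij}$. We regard $\xi_t=U_t-\sum_{j=1}^ng_{t,j}$, and hence $L_i$, as functions of $(S,U)$. For $i\ne j$ put $X_{ij}=\sum_t\ip{g_{t,i}}{g_{t,j}}$. Taking ratios of Gaussian densities gives
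\begin{equation}\label{eq:rn}
\frac{d\Pp_{-i}}{d\Pp_{[n]}}=L_i,\qquad \frac{d\Pp_{-ij}}{d\Pp_{[n]}}=L_iL_je^{-X_{ij}} .
\end{equation}

Set $\delta=\sqrt{\cV\cE}\le1$. Under $\Pp_{-ij}$, the variables $z_i$, $z_j$ and $U$ are independent. Conditionally on $(U,z_j)$, the triangle and Cauchy--Schwarz inequalities give $\|X_{ij}\|_{\psi_2}\le\sum_t\sigma_{t,i}|g_{t,j}|\le\delta$. Therefore
\begin{equation}\label{eq:X}
\E^{-ij}|e^{X_{ij}}-1|\le C\delta,\qquad \Pp_{-ij}(X_{ij}>1)\le C\delta .
\end{equation}

We next truncate the weights. Define $M$ by $\log M=\cE/2+\lambda\sqrt{\cE}+1$, and put $\chi_i=\one\{L_i\le M\}$ and $\epsilon=e^{-\lambda^2/2}+\delta$. Since $\log n=(\sqrt{\cE}+\lambda)^2/2$, we have $M/n=e^{1-\lambda^2/2}\le e\epsilon$.

Under $\Pp_I$, the vectors $\xi^I_t=U_t-\sum_{j\in I}g_{t,j}$ are the standard Gaussian noises of the run. By (A1), the martingale sum $N_i^I=-\sum_t\ip{g_{t,i}}{\xi_t^I}$ has moment generating function at most $e^{a^2\cE/2}$ at each $a\in\R$. It therefore exceeds $\lambda\sqrt{\cE}$ with $\Pp_I$-probability at most $e^{-\lambda^2/2}$. We also have the identities
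\[
\log L_i=N_i^{-i}+\frac12\sum_t|g_{t,i}|^2=N_i^{-ij}+\frac12\sum_t|g_{t,i}|^2+X_{ij}.
\]
Together with \eqref{eq:rn} and \eqref{eq:X}, they give
\begin{equation}\label{eq:trunc}
\E[L_i(1-\chi_i)]=\Pp_{-i}(\chi_i=0)\le\epsilon,\qquad \Pp_{-ij}(\chi_i=0)\le C\epsilon .
\end{equation}
Consequently, for $i\ne j$ and any function $H(S,U)$ with $|H|\le1$,
\begin{equation}\label{eq:pair}
\big|\E[L_i\chi_iL_j\chi_jH]-\E^{-ij}H\big|=\big|\E^{-ij}[(e^{X_{ij}}\chi_i\chi_j-1)H]\big|\le C\epsilon .
\end{equation}
On the diagonal, $\E[L_i^2\chi_i]\le M\,\E L_i=M$.

Put $h_i=\ell(U,z_i)-R(U)$, $A=\frac1n\sum_iL_i\chi_ih_i$ and $Z=\frac1n\sum_iL_i\chi_i$. By independence, $\E^{-ij}[h_ih_j]=0$. So \eqref{eq:pair} gives $\E A^2\le M/n+C\epsilon\le C\epsilon$. With $H=1$ it gives $\E Z^2\le1+C\epsilon$, while $\E Z\ge1-\epsilon$ by \eqref{eq:trunc}. Hence $\E(Z-1)^2\le C\epsilon$. Finally,
\[
\Ris-R(U)=A+R(U)(Z-1)+\frac1n\sum_iL_i(1-\chi_i)\,\ell(U,z_i).
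\]
The $L^1$ norm of the right side is at most $C\sqrt\epsilon+\epsilon$. Since $\epsilon\le2$, this proves the claim.
\end{proof}

\subsection*{Theorem \ref{thm:swap}}

\begin{proof}
Let $P^S$ be the law of the run on all of $S$. For a measurable $\varphi$ with values in $[0,1]$, let $F(S)=P^S\varphi$. The chain rule for relative entropy and \eqref{eq:smooth}, integrated along the segment $[S,S']$, give
\[
\KL(P^S\|P^{S'})\le\tfrac12|S-S'|^2\max_{[S,S']}\cT .
\]
By Pinsker's inequality, $F$ is locally Lipschitz and $|\nabla F|^2\le\cT/4$ almost everywhere. Put $T=\E\cT(S)$. The Poincar\'e inequality in each sample yields
\begin{equation}\label{eq:infl}
\sum_{j=1}^n\E\,\Var_jF\le\E|\nabla F|^2\le T/4 .
\end{equation}

Decompose $\Rsw-\bar R=e_1+e_2+e_3$ as before, with $P^{S^{(i)}}$ in place of $P_{-i}$. Again $\|e_1\|_2\le1/(2\sqrt n)$. Jensen's inequality and \eqref{eq:infl} with $\varphi=R$ give
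\[
\E e_3^2\le\frac1n\sum_i\E\big(P^{S^{(i)}}R-P^SR\big)^2=\frac2n\sum_i\E\,\Var_i(P^SR)\le\frac T{2n}.
\]
In $e_2$ we now have $D_i=(1-\E_i)P^{S^{(i)}}\ell(\cdot,z_i)$. The sample $S^{(i)}$ has law $\pi^{\otimes n}$ and is independent of $z_i$. So \eqref{eq:infl} with $\varphi=\ell(\cdot,z_i)$ gives
\[
\sum_{j\in[n]\setminus\{i\}}\|D_i-\E_jD_i\|_2^2\le T/4 .
\]
Lemma~\ref{lem:sums}(a), applied conditionally on $z_0$, gives $\E e_2^2\le(1+T)/(4n)$. The three norms add up to at most $(1+2\sqrt T)/\sqrt n$.
\end{proof}

\subsection*{Corollary \ref{cor:nn}}

\begin{proof}
Write the backpropagated gradient as $(\alpha,\zeta)=(\nabla_h\mathcal L,\nabla_\theta\mathcal L)$. Then \eqref{eq:langevin} has the form \eqref{eq:method} with
\[
g_{t,i}=\sqrt{\frac{\beta\eta}{2n}}\,(\alpha x^\top,\zeta),\qquad
w_t=\Pi\Big(w_{t-1}-\eta\nabla\rho(w_{t-1})-\sqrt{\frac{2\eta}{\beta n}}\,U_t\Big).
\]

(a) We have $|(\alpha x^\top,\zeta)|^2\le\Lambda^2\kappa^2d$, which gives (A1). Let $(V,v)$ be a unit vector in parameter space, and let $V_j$ be the nonzero rows of $V$. By the Cauchy--Schwarz inequality,
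\[
\frac{\big(\ip{\alpha}{Vx}+\ip\zeta v\big)^2}{\Lambda^2}\le|Vx|^2+|v|^2=\sum_j|V_j|^2\,\Big\langle\frac{V_j}{|V_j|},x\Big\rangle^2+|v|^2 .
\]
The right side is a convex combination of squared unit projections of $x$ and of the constant $1$. Divide by $\kappa^2$ and exponentiate. By convexity and $e^{1/\kappa^2}\le2$, the expectation is at most $2$. Thus (A2) holds with $\sigma_{t,i}^2=\kappa^2\Lambda^2\beta\eta/(2n)$. The bound now follows from \eqref{eq:loo}.

(b) At every admissible parameter value, the map $z\mapsto(\alpha,\zeta)$ is $C_\Lambda$-Lipschitz. Let $(\alpha_i',\zeta_i')$ be its derivative at $z_i$ in the direction $v_i$, and let $v_i^x$ be the $x$-component of $v_i$. The derivative of $\sum_i(\alpha_ix_i^\top,\zeta_i)$ is
\[
\Big(\sum_i\alpha_i(v_i^x)^\top+\sum_i\alpha_i'x_i^\top,\ \sum_i\zeta_i'\Big).
\]
Let $X$ be the matrix with rows $x_i$, and put $|v|^2=\sum_i|v_i|^2$. The first and third sums have norm at most $C_\Lambda\sqrt n\,|v|$, and the second has norm at most $C_\Lambda\|X\|_{\mathrm{op}}|v|$. So \eqref{eq:smooth} holds with $\cT(S)=C_\Lambda\tau(1+\|X\|_{\mathrm{op}}^2/n)$. The standard Gaussian measure has Poincar\'e constant $1$, and $\E\|X\|_{\mathrm{op}}^2\le C(n+d)$. Theorem~\ref{thm:swap} gives the result.
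\end{proof}

\section{Construction of hard instances}\label{sec:lower}

In this section every sample carries a tag $a$ that is uniform on $\{\pm1\}^p$. For a unit vector $v$ we have $\E e^{r\ip av}\le e^{r^2/2}$ for all $r$. Hence
\begin{equation}\label{eq:hoeff}
\|\ip av\|_{\psi_2}\le2,\qquad \Pp(\ip av>r)\le e^{-r^2/2}\quad(r>0).
\end{equation}

Fix $n$, $I\subset[n]$ and $b>0$. Let $a_0,a_1,\dots,a_n$ be independent tags, and let $U_1=\frac{b}{\sqrt p}\sum_{i\in I}a_i+\xi_1$. As $p\to\infty$, the Gram matrix of the vectors $a_i/\sqrt p$ tends to the identity in probability. It follows that $|U_1|/\sqrt p\to1$ in probability and
\begin{equation}\label{eq:limit}
\Big(\frac{\ip{U_1}{a_i}}{\sqrt p}\Big)_{i=0}^n\ \Longrightarrow\ \big(b\,\one\{i\in I\}+N_i\big)_{i=0}^n ,
\end{equation}
where the $N_i$ are independent standard normal variables. So when $b$ is large, the transcript identifies which tags were used.

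\subsection{The training set can hide the realized risk}

We let each sample record the loss of every possible model, except for the models that appear to have been trained on it.

\begin{proof}[Proof of Theorem \ref{thm:realized}(b)]
Let $\mathcal G=p^{-1}\mathbb Z^p$. Let $[u]\in\mathcal G$ be $u$ with each coordinate rounded down, so that $|u-[u]|\le p^{-1/2}$. For $\vartheta\in\{0,1\}^{\mathcal G}$, let $\pi_\vartheta$ be the law of $z=(a,(y_u)_{u\in\mathcal G})$, where $a$ is a tag and
\[
y_u=\vartheta_u\,\one\{\ip ua<-\lambda\sqrt p\}.
\]
Take one step, with $g_{1,i}(z)=\sqrt{\cE/p}\,a$, and let $\ell(U,z)=y_{[U]}$. Then (A1) holds. By \eqref{eq:hoeff}, (A2) holds for every $\pi_\vartheta$ once $p\ge4\cE/\cV$. With a fresh tag $a_0$, the realized risk is
\[
R(U)=\vartheta_{[U]}\;\Pp\big(\ip{[U]}{a_0}<-\lambda\sqrt p\ \big|\ U\big).
\]

Draw the coordinates of $\vartheta$ as independent fair bits. Condition on the training tags, the noise and the seed of the estimator. These are independent of $\vartheta$, and they determine $U$. Let $A$ be the event that $\ip{[U]}{a_i}\ge-\lambda\sqrt p$ for all $i\in[n]$. On $A$, the training set does not depend on the bit $\vartheta_{[U]}$, and so neither does the estimate. Averaging over this bit gives
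\[
\sup_\vartheta\E|\widehat R-R(U)|\ge\tfrac12\,\Pp\big(A,\ \ip{[U]}{a_0}<-\lambda\sqrt p\big).
\]

Rounding does not affect the limit \eqref{eq:limit}, which we use with $b=\sqrt{\cE}$ and $I=[n]$. As $p\to\infty$, the right side tends to $\frac12\Phi(-\lambda)\,\Phi(\sqrt{2\log n})^n$. Since $\Phi(-r)<\frac12e^{-r^2/2}$ for $r>0$, we have $\Phi(\sqrt{2\log n})^n>1/2$. The claim therefore holds for large $p$.
\end{proof}

\subsection{Training samples can send a signal of size \texorpdfstring{$\sqrt{\cV\cE}$}{sqrt(VE)}}

A fresh tag passes a membership test with probability $e^{-c\cE}$. Condition (A2) therefore allows a sample that passes the test to send a signal of size $c\sqrt{\cV\cE}$ in any direction.

\begin{lem}\label{lem:signal}
Let $0<\cV\le1$, and let $h:\cZ_0\to\R^{p_0}$ be measurable with $|h|^2\le\cV\cE/32$. For large $p$ there is a two-step method on samples $z=(z^0,a)\in\cZ_0\times\{\pm1\}^p$ with the following properties, whenever $a$ is a tag independent of $z^0$.
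\begin{itemize}
\item[(i)] The method has budgets $(\cE,\cV)$, whatever the law of $z^0$.
\item[(ii)] In the run on any $I\subset[n]$, with probability at least $1-ne^{-\cE/16}$ over the data and the noise, $U_2=\sum_{i\in I}h(z_i^0)+\xi_2$. Here $\R^{p_0}$ is embedded in $\R^p$.
\end{itemize}
\end{lem}

\begin{proof}
Define
\[
g_{1,i}(z)=\sqrt{\frac{\cE}{2p}}\,a,\qquad
g_{2,i}(u_1,z)=h(z^0)\,\one\big\{\ip{u_1}a>\sqrt{\cE/8}\,|u_1|\big\}.
\]
The energy is at most $\cE/2+\cV\cE/32\le\cE$. By \eqref{eq:hoeff} we may take $\sigma_{1,i}^2=2\cE/p$, which is at most $\cV/2$ for large $p$. For fixed $u_1$, the indicator equals one with probability at most $e^{-\cE/16}$. So for every unit vector $v$,
\[
\E\exp\big(2\ip{g_{2,i}(u_1,z)}v^2/\cV\big)\le1+e^{-\cE/16}e^{\cE/16}=2 .
\]
We may thus take $\sigma_{2,i}^2=\cV/2$, which proves (i).

Now let $i\in I$, and apply \eqref{eq:limit} with $b=\sqrt{\cE/2}$. The probability that the indicator of sample $i$ vanishes tends to $\Phi(-\sqrt{\cE/8})<e^{-\cE/16}$. For large $p$, a union bound proves (ii).
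\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Apply Lemma~\ref{lem:signal} with $p_0=1$ and the constant function $h=\delta$, where $\delta=\min\{1,\sqrt{\cV\cE/32}\}$. Let $\ell$ be the indicator that the first coordinate of $U_2$ exceeds $n\delta$. Since $ne^{-\cE/16}\le n^{-3}$,
\[
\E\bar R\ge\tfrac12-n^{-3},\qquad \E\Rloo\le\Phi(-\delta)+n^{-3}.
\]
On $[0,1]$ we have $\frac12-\Phi(-\delta)\ge\delta/3$. So the error of LOO is at least $\delta/3-2n^{-3}$.

As a second example, take $g_{t,i}=0$ and $\ell(u,z)=z$, where $z$ is a fair bit. The error is then $1/(2\sqrt n)$. The larger of the two errors is at least $c(\delta+n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Choose a prime $q\in[20n^2,40n^2]$. For a polynomial $F$ over $\mathbb F_q$ of degree at most $n$, let $\pi_F$ be the law of $(x,F(x),a)$, where $x$ is uniform on $\mathbb F_q$ and $a$ is an independent tag. Put $H=\cV\cE/32$. Apply Lemma~\ref{lem:signal} with $p_0=q^2$, letting $h(x,y)$ be $\sqrt H$ times the basis vector indexed by $(x,y)$.

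The predictor lists the pairs $(x,y)$ whose coordinate in $U_2$ exceeds $\sqrt H/2$. If there are exactly $n$ pairs and their first entries are distinct, it returns the polynomial $\widehat F$ of degree less than $n$ through them. Otherwise it returns $\widehat F=0$. The test loss is $\one\{\widehat F(x)\ne y\}$.

The inputs $x_i$ are distinct and $\widehat F$ interpolates the training set, except with probability at most
\[
\frac{n^2}{2q}+ne^{-\cE/16}+q^2e^{-H/8}\le\frac1{20}.
\]
The last inequality holds when $C_0$ is large, because $\cE\ge\cV\cE\ge C_0\log n$.

For $\iota\in\{0,1\}$, let $\E^{(\iota)}$ denote expectation when $F(x)=F_0(x)+\iota x^n$ and $F_0$ is a uniformly random polynomial of degree less than $n$. The values of $F_0$ at up to $n$ distinct points are independent and uniform. Hence the law of $(S,U)$ does not depend on $\iota$. We may assume that $\widehat R\in[0,1]$, and then $\E^{(0)}\widehat R=\E^{(1)}\widehat R$.

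Suppose that interpolation succeeds. If $\iota=0$, then $\widehat F=F$ and the risk is zero. If $\iota=1$, then $F-\widehat F$ has degree $n$, so the risk is at least $1-n/q\ge39/40$. Therefore
\[
\E^{(0)}|\widehat R-\bar R|+\E^{(1)}|\widehat R-\bar R|\ge\E^{(1)}\bar R-\E^{(0)}\bar R\ge\frac{39}{40}-\frac2{20}>\frac45 .
\]
So the error is at least $2/5$ under some $\pi_F$.
\end{proof}

\section{Discussion: what the training set reveals about the test error}

\subsection{Three thresholds in the training budget}

Suppose that $\cV=\cE/d$, as for networks, and that $d$ is at least a fixed positive power of $n$. As training proceeds, $\cE$ passes three thresholds.
\begin{itemize}
\item While $\cE=o(1)$, the expected gap between training and test error vanishes \cite{mou,pensia}.
\item Until $\cE$ reaches about $2\log n$, the weighted training error \eqref{eq:is} estimates the realized risk. Beyond this point the realized risk is in general not estimable.
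\item While $\cE=o(\sqrt d)$, retraining estimates the mean and the law of the risk given the data. Beyond $C\sqrt{d\log n}$, even the mean is in general not estimable.
\end{itemize}

\subsection{Sharing most of the noise}

Only a small part of the noise needs to be averaged. Write $\xi=\sqrt{1-\epsilon}\,\xi'+\sqrt\epsilon\,\xi''$ with $0<\epsilon\le1$, where $\xi'$ is common to all runs and $\xi''$ is drawn afresh. Given $\xi'$, the sequence $(U-\sqrt{1-\epsilon}\,\xi')/\sqrt\epsilon$ is the transcript of a method with budgets $(\cE/\epsilon,\cV/\epsilon)$. By Theorem~\ref{thm:loo}, LOO then estimates $\E[R(U)\mid S,\xi']$ with error at most $n^{-1/2}+2\gamma/\epsilon$. If $\gamma\to0$, one may thus condition on all but a vanishing fraction of the noise.

\subsection{Limitations}

Our upper bounds require a bounded test loss and injected noise. Remark~\ref{rmk:noiseless} shows that the second requirement cannot simply be dropped, but we do not know when minibatch sampling alone can take its place. The lower bounds concern the class of all noisy gradient methods with given budgets. Particular models can be cross-validated for longer, as Corollary~\ref{cor:nn}(b) shows. We leave open whether the spare sample in that corollary is needed, and whether some estimator other than LOO is consistent for $\bar R$ when $\cV\cE$ lies between a constant and $\log n$.

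\appendix
\section{Technical results}

\subsection{Moments of leave-one-out sums}

We use the following inequality of Rio \cite{rio}. If $X_1,\dots,X_m$ are martingale differences and $q\ge2$, then
\begin{equation}\label{eq:rio}
\Big\|\sum_kX_k\Big\|_q^2\le(q-1)\sum_k\|X_k\|_q^2 .
\end{equation}
Part (a) of the next lemma is the standard covariance calculation for LOO. Part (b) is the argument of \cite{bkz}, which was extended to $L^q$ stability in \cite{yuan}. We include the proofs to keep the paper self-contained.

\begin{lem}\label{lem:sums}
Let $D_1,\dots,D_n$ be functions of independent variables $z_1,\dots,z_n$, with $|D_i|\le1$ and $\E_iD_i=0$.
\begin{itemize}
\item[(a)] We have $\E\big(\sum_iD_i\big)^2\le\sum_i\E D_i^2+\sum_{i\ne j}\|D_i-\E_jD_i\|_2^2$.
\item[(b)] If $q\ge2$ and $\|D_i-\E_jD_i\|_q\le b$ for all $i\ne j$, then
\[
\Big\|\sum_iD_i\Big\|_q\le\sqrt{qn}+2qnb\lceil\log_2n\rceil .
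\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $i\ne j$. The operators $\E_i$ and $\E_j$ are commuting orthogonal projections, and $\E_iD_i=\E_jD_j=0$. Hence
\[
\E[D_iD_j]=\E\big[(D_i-\E_jD_i)(D_j-\E_iD_j)\big].
\]
Apply $xy\le(x^2+y^2)/2$ and sum over the pairs.

(b) Let $m=\lceil\log_2n\rceil$. For $0\le l\le m$, divide $[n]$ into consecutive blocks of length $2^l$, the last of which may be shorter. Let $B_l(i)$ be the block that contains $i$, and let $D_i^l$ be $D_i$ averaged over all $z_j$ with $j\in B_l(i)\setminus\{i\}$. Then $D_i^0=D_i$. The variables $D_i^m=\E[D_i\mid z_i]$ are independent and centered, so $\|\sum_iD_i^m\|_q\le\sqrt{qn}$ by \eqref{eq:rio}.

Fix $l<m$. We pass from $D_i^l$ to $D_i^{l+1}$ by averaging over at most $2^l$ further variables, one at a time. In reverse order, the increments are martingale differences. Each is a conditional expectation of some $D_i-\E_jD_i$, so it has $L^q$ norm at most $b$. By \eqref{eq:rio}, $\|D_i^l-D_i^{l+1}\|_q\le\sqrt{q2^l}\,b$.

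Now fix a block $B$ of level $l$. For $i\in B$, the difference $D_i^l-D_i^{l+1}$ depends only on $z_i$ and the variables outside $B$, and it has mean zero in $z_i$. Given the variables outside $B$, these differences are therefore independent and centered. A second use of \eqref{eq:rio} gives
\[
\Big\|\sum_{i\in B}(D_i^l-D_i^{l+1})\Big\|_q\le q2^lb .
\]
There are at most $2n/2^l$ blocks of level $l$. Summing over the blocks and over $l<m$ completes the proof.
\end{proof}

\end{document}
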